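\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\txi}{\tilde{\boldsymbol{\xi}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LS}{L_{\mathcal{S}}}
\newcommand{\LD}{L_{\mathcal{D}}}

\title{A Short Proof of the Optimization and Generalization\\ Guarantees for Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

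\begin{document}
\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) can generalize at noise levels where multilayer perceptrons (MLPs) only memorize. Huang, Cao, Wang, Cao and Suzuki quantified this for two-layer networks with $\mathrm{ReLU}^q$ activation, $q>2$, trained by gradient descent on signal-noise data over a stochastic block model. Their proof combines a priori coefficient bounds, a separate induction for each of two training stages, and a descent argument toward a reference network. We replace all of these by one telescoping inequality: the loss accumulated from any time onward is bounded by a negative power of the current signal strength. The resulting proof is short and self-contained, needs weaker assumptions, and bounds noise memorization for all time. We also specify the target losses $\epsilon$ for which the test loss is $O(\epsilon)$. The original statement gives no range for $\epsilon$, and we show that one is needed.
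\end{abstract}

\section{Introduction}

A graph convolutional network (GCN) \cite{kipf} averages the features of each node with those of its neighbors. When neighbors tend to share labels, averaging keeps the signal and shrinks the noise. Huang et al.~\cite{huang} turned this observation into a guarantee for gradient descent. In their model a two-layer multilayer perceptron (MLP) needs $n\cdot\SNR^q=\tilde\Omega(1)$ to generalize \cite{cao}, where $n$ is the sample size and $\SNR$ is the signal-to-noise ratio. For a GCN on a graph with degrees of order $D$, the weaker condition $n\cdot\SNR^qD^{(q-2)/2}=\tilde\Omega(1)$ suffices.

Their proof follows the framework of Cao et al.~\cite{cao}. One induction bounds all coefficients logarithmically over a polynomial horizon. A second controls the noise while the signal grows to constant size. Convergence then follows by tracking the distance to a specially chosen network, and a third induction controls the noise during that period. This leads to the following question:

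\medskip
\noindent\textit{Can one estimate give signal learning, convergence and the absence of memorization together?}
\medskip

It can, because the equation $\dot u=u^{q-1}$ blows up in finite time when $q>2$. The strongest signal coordinate $U$ of each class follows this equation on a clock that runs at a rate proportional to the loss of that class. Since $U$ stays finite, the clock never reaches the blow-up time. Thus the sum of \emph{all future losses} is at most a multiple of $U^{2-q}$. Such a bound forces the signal to grow and the loss to vanish. It also limits the noise coefficients, which move only in proportion to the loss. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item \textbf{A Simpler Proof:} We derive the main theorem of \cite{huang} from this inequality (Lemma~\ref{lem:key}) and one stopping time. The only outside tools are standard tail bounds.
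\item \textbf{Stronger Guarantees:} The noise bound holds at every iteration, and the training loss bound holds at every sufficiently late iteration. The width factor in the $1/\epsilon$ term of the running time drops from $m^3$ to $m$. Logarithmic degrees suffice, in place of degrees $\Omega(\sqrt{n\log n})$.
\item \textbf{The Range of the Target Loss:} We obtain test loss $O(\epsilon)$ when $\log(1/\epsilon)$ is at most a constant times $\sqrt{D/\log d}$, where $d$ is the dimension. Under the assumptions of \cite{huang}, this includes every fixed or inverse polynomial $\epsilon$. Without a restriction on $\epsilon$ their test loss bound is false (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Related Work}

\paragraph{Graph Convolution on Block Models.} Baranwal et al.~\cite{baranwal} show that graph convolution enlarges the regime in which a Gaussian mixture on a stochastic block model is linearly separable. Ayday et al.~\cite{ayday} survey generalization results for such models. The closest work to ours is \cite{huang}, from which we take the model, the theorem and the effective signal-to-noise ratio. We know of no other proof of that theorem.

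\paragraph{Proof Techniques in Feature Learning.} The signal-noise decomposition and the two-stage method are due to \cite{cao}, and were carried over to ReLU networks in \cite{kou}. We keep the decomposition and two further ideas from \cite{cao,huang}. One is to bound late noise growth by the accumulated training loss. The other is to split the test loss over a typical and an exceptional event. Bounding the accumulated step size of a recursion $u\mapsto u+hu^{q-1}$ through its starting point is the idea of the tensor power lemmas of Allen-Zhu and Li \cite{allen}; see also Jelassi and Li \cite{jelassi}. The potential $u^{2-q}$ is the classical way to integrate $\dot u=u^{q-1}$. Our addition is to apply this potential along the entire trajectory, and not only up to a threshold. The exponential tail of the logistic loss permits this, and it makes a separate convergence analysis unnecessary.

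\section{Problem Setup}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. Positive constants $c,C,C_1,C_2$ depend only on the parameters $q$ and $\Xi$ defined below, and $c,C$ may change between lines. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. The constant $K=K(q,\Xi)$ is chosen last and is sufficiently large. A tilde on $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

\subsection{Data Model}

We use the SNM-SBM model of \cite{huang}.

\paragraph{Signal-noise Model} Fix a nonzero $\bmu\in\mathbb{R}^d$, with $d\ge3$. Node $i\in[n]$ has a uniform label $y_i\in\{\pm1\}$ and features $[y_i\bmu,\bxi_i]$, where $\bxi_i\sim N(\mathbf 0,\sigma_p^2(\mathbf I-\bmu\bmu^\top/\|\bmu\|^2))$. All labels and noise vectors are independent.

\paragraph{Stochastic Block Model} Each pair of distinct nodes is joined independently by an undirected edge, with probability $p$ if the labels agree and $s$ otherwise. Put
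\[
D=n(p+s),\qquad \Xi=\frac{p-s}{p+s}.
\]
Let $\cN(i)$ consist of $i$ and its neighbors, and let $D_i=|\cN(i)|$. Graph convolution produces
\[
\tilde y_i=\frac1{D_i}\sum_{k\in\cN(i)}y_k,\qquad \txi_i=\frac1{D_i}\sum_{k\in\cN(i)}\bxi_k .
\]
We call $a_i=y_i\tilde y_i\in[-1,1]$ the \emph{agreement} of node $i$. A test node has a fresh label $y$ and noise $\bxi$, and is joined to the training nodes by the same rule. Its quantities $\tilde y,\txi,a$ carry no index.

\subsection{Graph Neural Network Model}

Let $\sigma(z)=\max\{0,z\}^q$ with $q>2$. The output at a node is $f=F_{+1}-F_{-1}$, where
\[
F_j=\frac1m\sum_{r=1}^m\Big[\sigma(\ip{\w_{j,r}}{\tilde y\bmu})+\sigma(\ip{\w_{j,r}}{\txi})\Big].
\]
With $\ell(z)=\log(1+e^{-z})$, the training loss is $\LS(\W)=\frac1n\sum_i\ell(y_if_i)$. The test loss is $\LD(\W)=\E\,\ell(yf)$, where the expectation is over the test node and its edges. The initial weights are independent $N(\mathbf 0,\sigma_0^2\mathbf I)$ vectors. Writing $g_i^{(t)}=-\ell'(y_if_i^{(t)})\in(0,1)$, gradient descent on $\LS$ reads
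\begin{equation}\label{eq:gd}
\w_{j,r}^{(t+1)}=\w_{j,r}^{(t)}+\frac{\eta}{nm}\sum_{i=1}^n jy_i\,g_i^{(t)}\Big[\sigma'(\ip{\w_{j,r}^{(t)}}{\tilde y_i\bmu})\,\tilde y_i\bmu+\sigma'(\ip{\w_{j,r}^{(t)}}{\txi_i})\,\txi_i\Big].
\end{equation}

\subsection{Weight Decomposition}

For $d>n$ the vectors $\bmu,\bxi_1,\dots,\bxi_n$ are almost surely linearly independent. By \eqref{eq:gd}, there are then unique signal coefficients $\gamma$ and noise coefficients $\rho$ such that
\begin{equation}\label{eq:dec}
\w_{j,r}^{(t)}=\w_{j,r}^{(0)}+j\gamma_{j,r}^{(t)}\frac{\bmu}{\|\bmu\|^2}+\sum_{i=1}^n\rho_{j,r,i}^{(t)}\frac{\bxi_i}{\|\bxi_i\|^2}.
\end{equation}
We work with the \emph{signal coordinates} $u_{j,r}^{(t)}=j\ip{\w_{j,r}^{(t)}}{\bmu}=u_{j,r}^{(0)}+\gamma_{j,r}^{(t)}$.

\section{Theoretical Results}

Define the effective step size, noise scale, graph fluctuation scale and effective signal-to-noise ratio by
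\[
\kappa=\frac{\eta\|\bmu\|^2}{m},\qquad
\beta=\sigma_0\sigma_p\sqrt{\frac dD},\qquad
\delta=48\sqrt{\frac{\log d}{D}},\qquad
\SNR_G=\frac{\|\bmu\|}{\sigma_p\sqrt d}\,D^{\frac{q-2}{2q}}.
\]
For a target loss $\epsilon\in(0,1)$ and a sufficiently large constant $C_1$, set
\[
T_1=\big\lceil C_1\kappa^{-1}(\sigma_0\|\bmu\|)^{2-q}\big\rceil,\qquad
T=T_1+\big\lceil C_1\kappa^{-1}\epsilon^{-1}\big\rceil .
\]

\begin{assumption}\label{ass}
(1) $d\ge\max\{Kn^2\log d,\ m,\ \log T\}$. (2) $m\ge K\log d$. (3) $D\ge K\log d$, and $\Xi$ is a positive constant. (4) $\eta\le m^{2/q}\|\bmu\|^{-2}$, $\ \sigma_0\|\bmu\|\le n^{-\max\{1,\,1/(q-2)\}}$, and $\beta\le1/D$.
\end{assumption}

These conditions follow from Assumption 4.1 of \cite{huang}, with its hidden factors taken sufficiently large or small as usual. For (1), that paper assumes at least $d=\tilde\Omega(m^2n^4)$, and the explicit form of this condition in its Appendix B.2 includes $d\ge n^2\log^2T$. For (2) and (3), it takes $n,m=\Omega(\mathrm{polylog}(d))$ and $p,s=\Omega(\sqrt{\log n/n})$, so that $D=\Omega(\sqrt{n\log n})$. For (4), its bounds on $\eta$ and $\sigma_0$ are smaller than ours by a power of $m$; here we use $D\le2n$.

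\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass} holds and $n\cdot\SNR_G^q\ge K(\log d)^{(q-1)/2}$. With probability at least $1-d^{-1}$, all of the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Signal: $\max_r\gamma_{j,r}^{(t)}\ge1$ for $j\in\{\pm1\}$ and all $t\ge T_1$.
\item Noise: $\max_{j,r,i}|\rho_{j,r,i}^{(t)}|\le\sigma_0\sigma_p\sqrt{d/(n(p+s))}$ for all $t\ge0$.
\item Training loss: $\LS(\W^{(t)})\le\epsilon$ for all $t\ge T$.
\item Test loss: $\LD(\W^{(T)})\le C\max\{\epsilon,e^{-1/\delta}\}$.
\end{enumerate}
\end{theorem}

Theorem 4.2 of \cite{huang} assumes $n\cdot\SNR_G^q=\tilde\Omega(1)$ and uses the horizon
\begin{equation}\label{eq:horizon}
\tilde\Theta\big(\eta^{-1}m\sigma_0^{2-q}\Xi^{-q}\|\bmu\|^{-q}+\eta^{-1}\epsilon^{-1}m^3\|\bmu\|^{-2}\big).
\end{equation}
It asserts (b) at the horizon, up to logarithmic factors. It also asserts that some iterate within the horizon has signal $\Omega(1)$, training loss at most $\epsilon$, and test loss at most $c_1\epsilon+\exp(-c_2n^2)$. Our time $T$ lies within \eqref{eq:horizon}, so (a)--(c) give the signal, noise and training loss assertions for every $\epsilon$. Part (d) gives the test loss assertion, even without its additive term, whenever
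\begin{equation}\label{eq:range}
\log(1/\epsilon)\le\tfrac1{48}\sqrt{D/\log d}.
\end{equation}
The assumptions of \cite{huang} give $D=\Omega(\mathrm{polylog}(d))$. Hence \eqref{eq:range} is automatic for fixed $\epsilon$, for $\epsilon\ge1/\mathrm{poly}(d)$, and for every $\epsilon$ if the polylogarithmic lower bound on $n$ is allowed to involve $1/\epsilon$.

If $\epsilon$ may be arbitrarily small compared with $n$, the test loss assertion of \cite{huang} is false, because a test node can draw an unusually poor neighborhood.

\begin{proposition}\label{prop:sharp}
Fix $b\in(1/2,1)$, $B>0$ and a sufficiently large integer $\alpha$. Let $p=1/2$, $s=1/4$, $m=n$, $\|\bmu\|=1$, $d=n^\alpha$, $\sigma_p=\sigma_0=\eta=1/d$ and $\epsilon=\exp(-n^b)$. For all large $n$, with probability at least $1-d^{-1}$, we have $\LD(\W^{(t)})\ge n\epsilon$ for every $t\le n^B/\epsilon$.
\end{proposition}

These parameters satisfy the hypotheses of \cite{huang}. The horizon \eqref{eq:horizon} is at most $n^B/\epsilon$ for a suitable $B$, and the lower bound required of $\alpha$ depends only on $q$. Yet $n\epsilon>c_1\epsilon+\exp(-c_2n^2)$ for large $n$. In the same family, \eqref{eq:range} covers every $b<1/2$, so its exponent of $D$ cannot be increased. The proposition is proved in Appendix~\ref{app:sharp} and is not used for Theorem~\ref{thm}.

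\section{Proof Roadmap}

This section states the lemmas and deduces Theorem~\ref{thm}. Their complete proofs are in Appendices~\ref{app:pre}--\ref{app:test}. We assume the hypotheses of the theorem throughout. Since $K$ is large, they give $n\ge\frac K2\log d$, $\delta\le\Xi/2$ and $q\kappa\le qm^{2/q-1}\le1$.

\subsection{Concentration of the graph and the initialization}

\begin{lemma}\label{lem:graph}
With probability at least $1-6d^{-2}$, both class sizes are within $\sqrt{n\log d}\le n/4$ of $n/2$, and every training node has $D/4\le D_i\le3D/4$ and $|a_i-\Xi|\le\delta$. Given such training data, the test node satisfies
\begin{equation}\label{eq:tail}
\PP(|a-\Xi|>z\delta)\le4d^{-3z^2}\qquad\text{for }1\le z\le1/\delta .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:gauss}
Given labels and a graph as in Lemma~\ref{lem:graph}, with probability at least $1-d^{-2}$ we have, for all $i,j,r$,
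\begin{gather*}
\tfrac12\sigma_p^2d\le\|\bxi_i\|^2\le2\sigma_p^2d,\qquad
\|\w_{j,r}^{(0)}\|^2\le2\sigma_0^2d,\qquad
\sum_{k=1}^n\frac{|\ip{\bxi_k}{\bxi_i}|}{\|\bxi_k\|^2}\le2,\\
|u_{j,r}^{(0)}|\le1,\qquad
|\ip{\w_{j,r}^{(0)}}{\bxi_i}|\le\tfrac12,\qquad
|\ip{\w_{j,r}^{(0)}}{\txi_i}|\le12\beta\sqrt{\log d},\qquad
\max_{r'}u_{j,r'}^{(0)}\ge\sigma_0\|\bmu\|.
\end{gather*}
\end{lemma}

Both events hold with probability at least $1-7d^{-2}\ge1-d^{-1}$. From now on we fix an outcome in both. In particular, $\Xi/2\le a_i\le1$ for all $i$.

\subsection{Iteration of the coefficients}

Comparing coefficients in \eqref{eq:gd} and \eqref{eq:dec} gives
\begin{align}
u_{j,r}^{(t+1)}&=u_{j,r}^{(t)}+\frac\kappa n\sum_{i=1}^ng_i^{(t)}a_i\,\sigma'(jy_ia_iu_{j,r}^{(t)}),\label{eq:u}\\
\rho_{j,r,i}^{(t+1)}&=\rho_{j,r,i}^{(t)}+\frac{\eta\|\bxi_i\|^2}{nm}\sum_{k\in\cN(i)}\frac{jy_k\,g_k^{(t)}}{D_k}\,\sigma'(\ip{\w_{j,r}^{(t)}}{\txi_k}).\label{eq:rho}
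\end{align}
By \eqref{eq:u}, every signal coordinate is nondecreasing in $t$. A coordinate $u\in[-1,0]$ stays in $[-1,0]$, since its increment is at most $q\kappa|u|^{q-1}\le|u|$. For each class $j$, define
\[
U_j=\max_ru_{j,r},\qquad S_j=\frac1m\sum_{r=1}^m\sigma(u_{j,r}),\qquad R_j=\frac1n\sum_{i:\,y_i=j}\exp(-a_i^qS_j).
\]
Then $U_j$ and $S_j$ are positive and nondecreasing in $t$, and $R_j$ is nonincreasing. Let $\tau$ be the first time at which some $|\rho_{j,r,i}^{(t)}|$ exceeds $\beta$, with $\tau=\infty$ if there is none. Before $\tau$, the quantity $R_j$ is the loss of class $j$ up to a constant factor:

\begin{lemma}\label{lem:margin}
Let $t<\tau$. Then $|\ip{\w_{j,r}^{(t)}}{\bxi_i}|\le1$ and $|\ip{\w_{j,r}^{(t)}}{\txi_i}|\le14\beta\sqrt{\log d}$ for all $i,j,r$. Moreover,
\begin{equation}\label{eq:margin}
\ell(yf^{(t)})\asymp-\ell'(yf^{(t)})\asymp\exp(-a^qS_y^{(t)})
\end{equation}
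at every training node, and at every test node with $a\ge0$ and $\max_{j,r}|\ip{\w_{j,r}^{(t)}}{\bxi}|\le1$.
\end{lemma}

\subsection{Optimization analysis}

The following inequality is the core of the proof.

\begin{lemma}\label{lem:key}
There is a constant $C_2$, independent of $C_1$, such that for all $t\ge0$ and $j\in\{\pm1\}$,
\[
\kappa\sum_{t\le t'<\tau}R_j^{(t')}\le C_2\,\big(U_j^{(t)}\big)^{2-q}.
\]
\end{lemma}

At $t=0$ it shows that the signal reaches constant size by time $T_1$. At $t=T_1$ it bounds all the loss that remains. Together these give $\sum_{t<\tau}g_i^{(t)}\lesssim T_1$ at every node, which is too little to move a noise coefficient past $\beta$.

\begin{lemma}\label{lem:all}
We have $\tau=\infty$. For both $j$, $U_j^{(T_1)}\ge2$ and $R_j^{(t)}\le C_2/(\kappa(t-T_1))$ for all $t>T_1$.
\end{lemma}

\subsection{Test error analysis}

By \eqref{eq:margin}, the loss at a typical node is determined up to constants by its label and its agreement. Agreements fluctuate on the scale $\delta$, which changes a margin of size at most $1/\delta$ only by a constant.

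\begin{lemma}\label{lem:test}
Let $t\le e^d$ and $0\le\Lambda\le1/\delta$. If $R_j^{(t)}\le e^{-\Lambda}/4$ for both $j$, then $\LD(\W^{(t)})\lesssim e^{-\Lambda}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
We apply Lemma~\ref{lem:all}. Part (a) holds because $\max_r\gamma_{j,r}^{(t)}\ge U_j^{(t)}-1\ge1$ for $t\ge T_1$. Part (b) is the statement $\tau=\infty$. For $t\ge T$ we have $R_j^{(t)}\le C_2\epsilon/C_1$, and \eqref{eq:margin} gives $\LS\lesssim R_{+1}+R_{-1}$ with an absolute constant. For large $C_1$ this proves (c), and also $R_j^{(T)}\le\epsilon/4$. Since $T\le e^d$, Lemma~\ref{lem:test} with $\Lambda=\min\{\log(1/\epsilon),1/\delta\}$ gives (d).
\end{proof}

\section{Conclusion and Limitation}

For $q>2$, the growth of the signal makes the training loss summable over all iterations. This one fact gives signal learning, convergence and a bound on noise memorization for the GCN of \cite{huang}. The test loss bound then follows from the concentration of a single scalar, the agreement of a node.

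\paragraph{Limitation} The argument relies on $q>2$ and on the orthogonality of signal and noise, as does the model of \cite{huang}. We have shown that the exponent in \eqref{eq:range} is optimal only for constant edge probabilities, and we have not optimized its logarithmic factor. The comparison with MLPs also uses the lower bound of \cite{cao}, which is a separate theorem.

\appendix

\section{Preliminary Lemmas}\label{app:pre}

Both proofs are routine concentration arguments, of the kind used in \cite{cao,huang}.

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
By Hoeffding's inequality, the claim on class sizes fails with probability at most $2d^{-2}$. Condition on labels for which it holds, and on the test label. Consider any node, training or test. Let $N_+$ and $N_-$ count the nodes in its neighborhood, itself included, with the same and the opposite label. Each is a sum of independent Bernoulli variables with total variance at most $D$. Their means differ from $np/2$ and $ns/2$, respectively, by at most $1+(p+s)\sqrt{n\log d}\le3\sqrt{D\log d}$.

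Bernstein's inequality gives $\PP(|N_\pm-\E N_\pm|>x)\le2e^{-x^2/(3D)}$ for $0\le x\le D$. Take $x=3z\sqrt{D\log d}$ with $1\le z\le1/\delta$. Except with probability $4d^{-3z^2}$,
\[
\max\{|N_+-np/2|,\ |N_--ns/2|\}\le6z\sqrt{D\log d}=z\delta D/8\le D/8 .
\]
In that case $N_++N_-\in[D/4,3D/4]$. Since $(1-\Xi)p=(1+\Xi)s$, we also get
\[
|a-\Xi|=\frac{|(1-\Xi)N_+-(1+\Xi)N_-|}{N_++N_-}\le\frac{2\cdot z\delta D/8}{D/4}=z\delta .
\]
This proves \eqref{eq:tail}. Taking $z=1$ and a union bound over the $n\le d$ training nodes proves the rest.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
A $\chi^2$ variable with $d-1$ or $d$ degrees of freedom lies in $[d/2,2d]$ except with probability $2e^{-cd}$. This gives the two norm bounds. It also gives $\|\txi_i\|^2\le8\sigma_p^2d/D$, because $\txi_i$ is distributed as $\bxi_1/\sqrt{D_i}$.

A centered Gaussian is within $4\sqrt{\log d}$ standard deviations of zero except with probability $2d^{-8}$. Apply this to each inner product below, conditionally on one factor. Using the norm bounds and Assumption~\ref{ass}, we get, for $k\ne i$,
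\begin{align*}
\frac{|\ip{\bxi_k}{\bxi_i}|}{\|\bxi_k\|^2}&\le6\sqrt{\frac{\log d}{d}}\le\frac1n,&
|u_{j,r}^{(0)}|&\le\frac{4\sqrt{\log d}}{n}\le1,\\
|\ip{\w_{j,r}^{(0)}}{\bxi_i}|&\le6\beta\sqrt{D\log d}\le\frac12,&
|\ip{\w_{j,r}^{(0)}}{\txi_i}|&\le12\beta\sqrt{\log d}.
\end{align*}
Finally, $\max_ru_{j,r}^{(0)}<\sigma_0\|\bmu\|$ has probability at most $0.85^m$. Altogether we have excluded $O(d^2)$ events, each of probability at most $2d^{-8}$.
\end{proof}

\section{Dynamics Analysis}\label{app:dyn}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
By \eqref{eq:dec} and Lemma~\ref{lem:gauss}, $|\ip{\w_{j,r}^{(t)}-\w_{j,r}^{(0)}}{\bxi_i}|\le2\beta\le1/2$ for all $i$. By averaging, the same bound holds with $\txi_i$ in place of $\bxi_i$. Adding the bounds at initialization gives the first two claims.

At any node in the statement, $0\le a\le1$, and averaging gives $|\ip{\w_{j,r}^{(t)}}{\txi}|\le1$. The noise parts of $F_y$ and $F_{-y}$ therefore lie in $[0,1]$. The signal part of $F_y$ equals $a^qS_y$. The signal part of $F_{-y}$ is $\frac1m\sum_r\sigma(-au_{-y,r})$, which lies in $[0,1]$ because $u_{-y,r}\ge-1$. Hence $|yf-a^qS_y|\le2$. Now use $\ell(z)\asymp-\ell'(z)\asymp e^{-z}$ for $z\ge-2$.
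\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Consider a step at a time $t'<\tau$. By \eqref{eq:u} and \eqref{eq:margin}, it multiplies a positive coordinate $u=u_{j,r}$ by $1+h$, where
\begin{equation}\label{eq:h}
h=\frac{q\kappa}{n}\,u^{q-2}\sum_{i:\,y_i=j}g_ia_i^q\ \asymp\ \kappa R_j\,u^{q-2}.
\end{equation}
Put $v=u/m^{1/q}$. Then $S_j\ge v^q$, and the bound on $\eta$ gives $\kappa u^{q-2}\le v^{q-2}$. Therefore
\begin{equation}\label{eq:hbound}
h\lesssim v^{q-2}\exp\big(-(\Xi v/2)^q\big)\lesssim1 .
\end{equation}
For $h$ in a bounded interval $[0,C]$ we have $1-(1+h)^{2-q}\gtrsim h$. Taking $u=U_j^{(t')}$, we obtain
\[
\big(U_j^{(t')}\big)^{2-q}-\big(U_j^{(t'+1)}\big)^{2-q}\ \ge\ u^{2-q}\big(1-(1+h)^{2-q}\big)\ \gtrsim\ \kappa R_j^{(t')}.
\]
Summing over $t\le t'<\tau$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
Suppose that $T_1\le\tau$ and $U_j^{(T_1)}<2$. For all $t<T_1$ we then have $S_j^{(t)}\le2^q$, and so $R_j^{(t)}\ge e^{-2^q}/4$. Lemma~\ref{lem:key} at time $0$ gives $\kappa T_1e^{-2^q}/4\le C_2(\sigma_0\|\bmu\|)^{2-q}$, which is false for $C_1>4e^{2^q}C_2$. Thus $U_j^{(T_1)}\ge2$ whenever $T_1\le\tau$. Lemma~\ref{lem:key} at time $T_1$ now gives
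\begin{equation}\label{eq:rest}
\sum_{T_1\le t<\tau}R_j^{(t)}\le C_2/\kappa ,
\end{equation}
where the sum is empty if $\tau\le T_1$.

For each node $k$ and $t<\tau$, we have $g_k^{(t)}\le1$, and $g_k^{(t)}\lesssim nR_{y_k}^{(t)}$ by \eqref{eq:margin}. Assumption~\ref{ass}(4) gives $n\le(\sigma_0\|\bmu\|)^{2-q}$, so
\[
\sum_{t<\tau}g_k^{(t)}\ \le\ T_1+Cn/\kappa\ \lesssim\ \kappa^{-1}(\sigma_0\|\bmu\|)^{2-q}.
\]
Suppose that $\tau<\infty$, and sum \eqref{eq:rho} over $t<\tau$. Using the last display, Lemma~\ref{lem:margin} and $\sum_{k\in\cN(i)}D_k^{-1}\le3$, we find that for all $j,r,i$,
\[
|\rho_{j,r,i}^{(\tau)}|\ \lesssim\ \frac{\eta\sigma_p^2d}{nm}\cdot\frac{(\sigma_0\|\bmu\|)^{2-q}}{\kappa}\cdot\big(\beta\sqrt{\log d}\big)^{q-1}
=\beta\cdot\frac{(\log d)^{(q-1)/2}}{n\cdot\SNR_G^q}\ \le\ \frac\beta K .
\]
For large $K$ this contradicts the definition of $\tau$. So $\tau=\infty$, and hence $U_j^{(T_1)}\ge2$. Since $R_j$ is nonincreasing, \eqref{eq:rest} gives $(t-T_1)R_j^{(t)}\le C_2/\kappa$.
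\end{proof}

\section{Population Loss}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
All probabilities refer to the test node. Let $Z=\max_{j,r}|\ip{\w_{j,r}^{(t)}}{\bxi}|$. Since $\bxi\perp\bmu$ and $\tau=\infty$, each of these inner products is a centered Gaussian with standard deviation at most
\[
\sigma_p\Big(\|\w_{j,r}^{(0)}\|+\sum_{i=1}^n\frac{\beta}{\|\bxi_i\|}\Big)\le\sqrt2\,\beta\Big(\sqrt D+\frac n{\sqrt d}\Big)\le\frac3{\sqrt D}.
\]
Consequently
\begin{equation}\label{eq:Z}
\PP(Z>1)\le4me^{-D/18},\qquad \E Z^{2q}\lesssim m .
\end{equation}
Let $\cG=\{Z\le1,\ |a-\Xi|\le\Xi\}$. By \eqref{eq:Z}, and \eqref{eq:tail} with $z=\Xi/\delta$, we have $\PP(\cG^c)\lesssim de^{-cD}$.

\medskip\noindent\textbf{The loss on $\cG$.} Class $y$ has at least $n/4$ training nodes and $R_y\le e^{-\Lambda}/4$. So some node $i$ of this class has $a_i^qS_y\ge\Lambda$. Put $X=|a-\Xi|/\delta$. On $\cG$ we have $a\ge0$, and Bernoulli's inequality together with $\Lambda\delta\le1$ gives
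\[
a^qS_y\ge\Lambda\Big(\frac a{a_i}\Big)^q\ge\Lambda-\frac{q\Lambda|a-a_i|}{a_i}\ge\Lambda-\frac{2q}{\Xi}(X+1).
\]
On $\cG$ we also have $X\le1/\delta$, so \eqref{eq:tail} gives $\PP(X\mathbf 1_\cG>z)\le4e^{-3z^2}$ for every $z\ge1$. By \eqref{eq:margin},
\[
\E[\ell(yf)\mathbf 1_\cG]\lesssim e^{-\Lambda}\,\E[e^{2qX/\Xi}\mathbf 1_\cG]\lesssim e^{-\Lambda}.
\]

\noindent\textbf{The loss on $\cG^c$.} Here a crude bound on the weights suffices. For a positive coordinate $u$, \eqref{eq:hbound} shows that one step increases $v=u/m^{1/q}$ by $hv\lesssim e^{-v}$. It therefore increases $e^v$ by at most a constant. The other coordinates stay in $[-1,0]$, so at every time $t$,
\begin{equation}\label{eq:growth}
\max_{j,r}|u_{j,r}^{(t)}|^q\le m\log^q(e+Ct).
\end{equation}
For $t\le e^d$ this is $O(d^{q+1})$. By Lemma~\ref{lem:margin} and averaging, $|\ip{\w_{j,r}^{(t)}}{\txi}|\le\max\{1,Z\}$. Hence $\ell(yf)\le1+F_{-y}\lesssim d^{q+1}+Z^q$. The Cauchy--Schwarz inequality and $D\ge K\log d$ now give
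\[
\E[\ell(yf)\mathbf 1_{\cG^c}]\lesssim d^{q+1}\sqrt{de^{-cD}}\le e^{-\sqrt D}\le e^{-\Lambda}.\qedhere
\]
\end{proof}

\section{Necessity of a Restriction on the Target Loss}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\alpha\ge\max\{2q+2,\,1/(q-2)\}$. For large $n$ the hypotheses of Theorem~\ref{thm} hold, and we work on the same event. Here $\Xi=1/3$, $\kappa=n^{-\alpha-1}$ and $\delta=O(\sqrt{\log n/n})$. In this proof, constants may also depend on $b,B,\alpha$.

\medskip\noindent\textbf{The margin grows slowly.} Let $t\le n^B/\epsilon$ and $\lambda=(\Xi-\delta)^q$. By \eqref{eq:growth}, $U_j^q\lesssim n^{q+1}$. By \eqref{eq:h} and \eqref{eq:hbound}, for large $n$ one step increases $S_j$ by at most
\[
C\kappa R_jU_j^{2q-2}\le R_j\le e^{-\lambda S_j}.
\]
It therefore increases $e^{\lambda S_j}$ by at most $2$. Hence $\lambda S_j^{(t)}\le\log(e+2t)\le n^b+O(\log n)$.

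\medskip\noindent\textbf{Poor neighborhoods are not too rare.} Fix $b'\in(1/2,b)$ and put $x=n^{b'-1}$. Let $\mathcal H$ be the event that the test node has exactly $\lfloor n/4\rfloor$ training neighbors with its own label and exactly $\lceil n/8+xn\rceil$ with the other label. We use the bound
\[
\PP(\mathrm{Bin}(N,\pi)=k)\ge\frac{e^{-N\,\mathrm{KL}(k/N\,\|\,\pi)}}{(N+1)^2}\ge\frac1{(N+1)^2}\exp\Big(-\frac{(k-N\pi)^2}{N\pi(1-\pi)}\Big),
\]
valid for integers $0\le k\le N$ and $\pi\in(0,1)$. The first inequality is \cite[Theorem 11.1.4]{cover}, and the second is $\mathrm{KL}\le\chi^2$. The class sizes are $n/2+O(\sqrt{n\log n})$, so $\PP(\mathcal H)\ge\exp(-O(nx^2))$.

On $\mathcal H$ we have $a=\frac{1-8x}{3+8x}+O(1/n)\in[0,\Xi-x]$. Since $\delta=o(x)$, this gives $a^q\le(1-x)\lambda$. The event $\{Z\le1\}$ is independent of $\mathcal H$, and has probability at least $1/2$ by \eqref{eq:Z}. The lower bound in \eqref{eq:margin} yields
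\[
\LD(\W^{(t)})\ge\exp\big(-O(nx^2)-(1-x)(n^b+O(\log n))\big)=\epsilon\exp\big(n^{b+b'-1}-O(n^{2b'-1})\big).
\]
Since $b>b'>1/2$, the right side exceeds $n\epsilon$ for large $n$.
\end{proof}

\end{document}
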